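# A SHAPLEY–FOLKMAN THEOREM FOR MULTIPLIER RULES WITH SEMICONTINUOUS AND CONTINUOUS DATA IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We estimate the size of the sets on which the fuzzy multiplier rule of Borwein, Treiman and Zhu holds, for problems in $\mathbb R^n$ with lower semicontinuous cost and inequality data and continuous equality data. Without qualification, the rule holds with some number $r\le n+1$ of terms, each function involved being evaluated anywhere in a set of positive $(r-1)$-dimensional Hausdorff measure. If the singular alternative of the limiting rule is excluded, that rule holds with the number of positive multipliers and the codimensions of the corresponding sets adding up to at most $n+1$. Both bounds are sharp. They rest on an extreme point theorem for the nonconvex subderivative sets of lower semicontinuous functions on $\mathbb R^n$.

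## 1. INTRODUCTION

The multiplier rule of Borwein, Treiman and Zhu [4] says that a normalized combination of Fréchet subderivatives of the data, taken at different points near a solution, is almost zero. We ask how freely these points can be chosen. A continuous function may have subderivatives only on a null set, and even a convex function may have to be evaluated at a kink. Can all the data be confined to exceptional points at once?

The rule has been extended to Asplund and smooth spaces [14, 18], given a nondegenerate form [15], and revisited through decoupling [10]. These results provide the existence of suitable points. We know of no estimate for the size of the sets that such points form. Convex analysis suggests an answer. Dubins' theorem on extreme points of affine sections [9] yields both Carathéodory's theorem and the Shapley–Folkman lemma [17] through a count of dimensions of faces (see [2]). This count does not apply to the limiting subderivative, which is nonconvex and can be disconnected even for a Lipschitz function [12].

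We show that the count survives if the dimension of a face is replaced by the codimension of the set where a subderivative is approximately attained. With no qualification we bound each codimension separately. When the singular alternative is excluded we bound their sum. For Lipschitz data it follows that the limiting rule has a solution with $r$ positive multipliers in which at most $n+1-r$ of the corresponding limiting subderivatives fail to be limits of gradients. These results do not exclude additional candidates for a minimum. They improve the multipliers that the known rules supply.

There are two steps. First, a Lipschitz envelope turns an extremal property of a subderivative into a lower bound on the measure of a set of base points. Second, the theorem on sums of Crandall and Ishii [6], applied in the space of subderivatives, divides the available codimension among the functions. The second step is analogous to Słodkowski's product theorem for sets with a local maximum property in complex analysis [16].

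Section 2 contains the first step and the fuzzy rule. Section 3 contains the second step and the limiting rules. All spaces are finite dimensional.

## 2. FUZZY CONDITIONS WITHOUT QUALIFICATION

Let $B$ be the closed Euclidean unit ball and $\mathcal H^s$ the $s$-dimensional Hausdorff outer measure, so that $\mathcal H^0$ counts points. Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and finite at $x$. The set $D_Ff(x)$ of *Fréchet subderivatives* consists of those $p$ for which
$$f(x+h)\ge f(x)+\langle p,h\rangle+o(|h|).$$
Equivalently, $p=\nabla\theta(x)$ for a $C^1$ function $\theta$ such that $f-\theta$ has a local minimum at $x$ [13, Proposition 8.5]. For the indicator function $\delta_C$ of a closed set, $D_F\delta_C(x)$ is the Fréchet normal cone. Given a point $\bar x$ where $f$ is finite, put
$$W_\varepsilon(f):=\{(x,t):|x-\bar x|<\varepsilon,\ |t-f(\bar x)|<\varepsilon\}.$$

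We study the problem
$$
\begin{aligned}
\mathcal P:\quad&\text{minimize } g_0(x)\\
&\text{subject to } g_i(x)\le0\ \ (1\le i\le M),\quad g_i(x)=0\ \ (M<i\le N),\quad x\in C.
\end{aligned}
$$
Throughout, $C\subset\mathbb R^n$ is closed, $g_0,\dots,g_M$ are lower semicontinuous, the remaining $g_i$ are real valued and continuous, and local solutions have finite cost. A *choice of signs* means $\tau_i=1$ for $i\le M$ and $\tau_i=\pm1$ for $i>M$. We then write
$$f_i:=\tau_ig_i\quad(0\le i\le N),\qquad f_{N+1}:=\delta_C .$$

By [4, Theorem 2.1], for a local solution $\bar x$ and any $\varepsilon>0$ there are signs, points with $(x_i,f_i(x_i))\in W_\varepsilon(f_i)$, and $\mu_i\ge0$ such that
$$0\in\sum_{i=0}^{N+1}\mu_iD_Ff_i(x_i)+\varepsilon B,\qquad \sum_{i=0}^N\mu_i=1.\tag{1}$$
Our first result lets these points vary independently.

**Theorem 2.1.** *Let $\bar x$ be a local solution of $\mathcal P$ and let $\varepsilon>0$. There are signs, a set $I\subset\{0,\dots,N+1\}$ with $r\le n+1$ elements, numbers $\mu_i>0$ with $\sum_{i\in I,\,i\le N}\mu_i=1$, and sets $E_i\subset\{x:(x,f_i(x))\in W_\varepsilon(f_i)\}$, $i\in I$, such that:*

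(a) *for every choice of $x_i\in E_i$,*
$$0\in\sum_{i\in I}\mu_iD_Ff_i(x_i)+\varepsilon B;$$

(b) *$\mathcal H^{r-1}(E_i)>0$ for $i\in I$, $i\le N$, and $\mathcal H^{r-2}(E_{N+1})>0$ if $N+1\in I$.*

*If $C=\mathbb R^n$, one can take $N+1\notin I$.*

When $r=n+1$, the sets belonging to the functions have positive outer Lebesgue measure. This gives the following alternative.

**Corollary 2.2.** *Let $\bar x$ be a local solution of $\mathcal P$ with $C=\mathbb R^n$, and let the $g_i$ be differentiable almost everywhere near $\bar x$. For each $\varepsilon>0$, relation (1) can be satisfied either with at most $n$ nonzero multipliers, or with each function that has a nonzero multiplier differentiable at its point $x_i$.*

**Example 2.3.** The exponents in (b) cannot be raised. Let $2\le r\le n+1$, write $x=(y,z)\in\mathbb R^{r-1}\times\mathbb R^{n+1-r}$, and let $a_0,\dots,a_{r-1}$ be the vertices of a simplex in $\mathbb R^{r-1}$ with barycenter $0$. Take $M=N=r-1$, $C=\mathbb R^n$ and
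$$g_i(y,z)=\langle a_i,y\rangle+\delta_{\{0\}}(z).$$
The origin is a solution. For small $\varepsilon$ all $r$ functions are needed in (1), and each $E_i$ lies in $\mathbb R^{r-1}\times\{0\}$.

For the second exponent take $C=\mathbb R^{r-2}\times\{0\}$ and the $r-1$ functions $\langle a_i,y\rangle+x_n$, where now $y$ and the simplex lie in $\mathbb R^{r-2}$. Again all $r$ terms are needed.

The proof of Theorem 2.1 uses the following notion.

**Definition 2.4.** Let $A\subset\mathbb R^n$ and let $Y$ be a subspace. A point $p\in A$ is *$Y$-exposed* in $A$ if there are $e\in Y$ and $\delta>0$ such that
$$|y|^2\le\langle y,e\rangle\quad\text{whenever } y\in Y,\ |y|\le\delta,\ p+y\in A.\tag{2}$$

This condition involves only the part of $A\cap(p+Y)$ near $p$. For an open set $W\subset\mathbb R^n\times\mathbb R$, put
$$A(f,W):=\operatorname{cl}\bigcup\{D_Ff(x):(x,f(x))\in W\}.$$
The next theorem is the analytic core of the paper.

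**Theorem 2.5.** *Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous, let $W_1\supset W_2\supset\cdots$ be open, and let $A=\bigcap_jA(f,W_j)$. Suppose that $p$ is $Y$-exposed in $A$, where $\dim Y=d$. Then for every $j$ and every $\varepsilon>0$ the set*
$$E=\{x:(x,f(x))\in W_j,\ \operatorname{dist}(p,D_Ff(x))<\varepsilon\}$$
*satisfies $\mathcal H^d(E)>0$.*

*Proof.* The set $E$ is nonempty, so assume $d\ge1$. Let $P$ and $Q$ be the orthogonal projections onto $Y$ and $Y^\perp$. With $e,\delta$ as in (2), choose $\eta>0$ so that $2\eta<\delta^2$ and $\sqrt{2\eta}+\eta<\varepsilon$. There are $l\ge j$ and $\sigma\in(0,\eta)$ such that
$$|y|^2\le\langle y,e\rangle+\eta\quad\text{if } y\in Y,\ |y|\le\delta,\ \operatorname{dist}(p+y,A(f,W_l))\le\sigma.\tag{3}$$
Otherwise, letting $l\to\infty$ and $\sigma\to0$, we would obtain a cluster point $y$ violating (2).

Since $p\in A(f,W_l)$, there are $x_0$ with $(x_0,f(x_0))\in W_l$ and a $C^1$ function $\theta$ such that $F:=f-\theta$ has the local minimum $0$ at $x_0$ and $|\nabla\theta(x_0)-p|<\sigma/2$. Translate so that $x_0=0$. Choose $\rho>0$ such that $F\ge0$ and $|\nabla\theta-p|<\sigma/2$ on $\rho B$. Define
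$$u(w):=\min_{x\in\rho B}\big\{F(x)+\delta|Px-w|+|Qx|^2\big\},\qquad w\in Y.$$
Then $u$ is $\delta$-Lipschitz and $0\le u(w)\le\delta|w|$. At a minimizer each of the three terms is at most $\delta|w|$. Hence there is an open ball $U\subset Y$ about $0$ such that, for $w\in U$, every minimizer $x$ satisfies
$$|x|<\rho,\qquad (x,f(x))\in W_l,\qquad 2|Qx|<\sigma/2 .$$

Suppose that $u$ is differentiable at $w\in U$, and let $x$ be a minimizer. For small $h\in\mathbb R^n$,
$$F(x+h)\ge u(w+Ph)-\delta|Px-w|-|Qx+Qh|^2,$$
with equality at $h=0$. Therefore
$$\xi:=\nabla u(w)-2Qx+\nabla\theta(x)\in D_Ff(x),\qquad |\xi-p-\nabla u(w)|<\sigma.\tag{4}$$
By (3) and Rademacher's theorem,
$$|\nabla u|^2\le\langle\nabla u,e\rangle+\eta\quad\text{almost everywhere in }U.\tag{5}$$

Let $G$ be the set of points of $U$ where $u$ is differentiable and $|\nabla u|^2\le2\eta$. If $G$ were null, (5) would give $\langle\nabla u,e\rangle>\eta$ almost everywhere in $U$. By mollification we would have $u(-te)\le u(0)-\eta t<0$ for small $t>0$, which is impossible. Thus $G$ has positive measure in $Y$.

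Let $w\in G$, with minimizer $x$. For $0<t<1$,
$$u(w+t(Px-w))\le u(w)-t\delta|Px-w| .$$
Since $|\nabla u(w)|<\delta$, this forces $Px=w$. By (4), $|\xi-p|<\varepsilon$, so $x\in E$. We have shown that $G\subset P(E)$, and hence $\mathcal H^d(E)\ge\mathcal H^d(G)>0$. $\square$

*Proof of Theorem 2.1.* Apply (1) with $\varepsilon/2$ and fix the resulting signs. Let $A_i=A(f_i,W_\varepsilon(f_i))$, and note that $A_{N+1}$ is a cone. Put $\alpha_i=1$ for $i\le N$ and $\alpha_{N+1}=0$. For some $b$ with $|b|\le\varepsilon/2$ we have a representation
$$(b,1)=\sum_{i\in I}\mu_i(p_i,\alpha_i),\qquad \mu_i>0,\quad p_i\in A_i.\tag{6}$$
Keeping $b$ fixed, choose one with $r=|I|$ least. By the usual Carathéodory reduction, the vectors $(p_i,\alpha_i)$ are linearly independent in every representation with $r$ terms. So $r\le n+1$, and $N+1\notin I$ if $C=\mathbb R^n$.

Fix $i\in I$. We shall replace $p_i$ by an exposed point while keeping the other $p_j$. Let $s=(s_j)_{j\in I\setminus\{i\}}$, and define a polyhedron $S$ and an affine map $T$ as follows.

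*Case 1: $i\le N$.* Let $S$ be the nonnegative orthant, of dimension $r-1$, and put
$$T(s)=b+\sum_js_j(\alpha_jb-p_j).$$
Then
$$\Big(1+\sum_j\alpha_js_j\Big)(b,1)=(T(s),1)+\sum_js_j(p_j,\alpha_j).$$
The map $T$ is injective, because $(b,1)$ and the $(p_j,\alpha_j)$, $j\ne i$, are linearly independent. Also $T(s)=p_i$ for $s_j=\mu_j/\mu_i$.

*Case 2: $i=N+1$.* Let $S$ be the unit simplex, of dimension $r-2$, and put $T(s)=b-\sum_js_jp_j$. Then
$$(b,1)=(T(s),0)+\sum_js_j(p_j,1).$$
The map $T$ is injective on the affine hull of $S$, and $T(s)=\mu_ip_i\in A_i$ for $s_j=\mu_j$.

In both cases $S':=\{s\in S:T(s)\in A_i\}$ is closed and nonempty. Each of its points gives a representation of $(b,1)$. Minimality of $r$ therefore implies that all coordinates of every $s\in S'$ are positive.

Let $s$ minimize $\psi(s)=\sum_j\log(1+s_j)$ over $S'$. There is $c>0$ such that, for small $h$ parallel to $S$ with $T(s+h)\in A_i$,
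$$0\le\psi(s+h)-\psi(s)\le\langle\nabla\psi(s),h\rangle-c|h|^2 .$$
Since $T$ is injective, $T(s)$ is $Y_i$-exposed in $A_i$, where $Y_i$ is the subspace parallel to $T(S)$. Replace $p_i$ by $T(s)$ and adjust the coefficients in (6). The set $I$ is unchanged.

Do this for each $i\in I$, in increasing order. At the end every $p_i$ is $Y_i$-exposed, and $\mu_{N+1}=1$ if $N+1\in I$. Put
$$E_i=\{x:(x,f_i(x))\in W_\varepsilon(f_i),\ \operatorname{dist}(p_i,D_Ff_i(x))<\varepsilon/4\}.$$
Theorem 2.5, with a constant sequence of open sets, gives (b). Since $\sum_{i\in I}\mu_i\le2$ and $|b|\le\varepsilon/2$, (a) follows from (6). $\square$

## 3. LIMITING CONDITIONS AND SUM RULES

Theorem 2.1 allows each function a codimension of $n+1-r$. We now show that, in the limiting rule and in the absence of the singular alternative, the functions can share this allowance.

### 3.1. Notation and Terminology

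Let $f$ be lower semicontinuous and finite at $\bar x$. The *limiting subderivative* $\partial f(\bar x)$ consists of the limits of $p_l\in D_Ff(x_l)$ with $(x_l,f(x_l))\to(\bar x,f(\bar x))$. The *singular subderivative* $\partial^\infty f(\bar x)$ consists of the limits of $t_lp_l$ with $t_l\downarrow0$. We put $N(C,\bar x):=\partial\delta_C(\bar x)$, which also equals $\partial^\infty\delta_C(\bar x)$.

**Definition 3.1.** The *order* $\operatorname{ord}_f(p)$ of $p\in\partial f(\bar x)$ is the least $k\in\{0,\dots,n\}$ such that, for all $\varepsilon>0$,
$$\mathcal H^{n-k}\{x:(x,f(x))\in W_\varepsilon(f),\ \operatorname{dist}(p,D_Ff(x))<\varepsilon\}>0 .$$

The value $k=n$ always qualifies, and the elements of order at most $k$ form a closed set. Since $\partial f(\bar x)=\bigcap_jA(f,W_{1/j}(f))$, Theorem 2.5 gives
$$p\ \text{ is $Y$-exposed in }\partial f(\bar x)\quad\Longrightarrow\quad\operatorname{ord}_f(p)\le\operatorname{codim}Y.\tag{7}$$
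If $f$ is Lipschitz near $\bar x$, an element of order zero is a *limit of gradients*, that is, a limit of $\nabla f(x_l)$ with $x_l\to\bar x$.

**Example 3.2.** Let $f(x,y)=\min\{|x|+2|y|,\ 2|x|+|y|\}$. Then $\partial f(0)$ is the union of the square $D_Ff(0)=[-1,1]^2$ and the four segments $\{\pm1\}\times[-2,2]$ and $[-2,2]\times\{\pm1\}$. The eight endpoints have order $0$, the other points of the segments have order $1$, and the interior of the square has order $2$.

### 3.2. Necessary Conditions

Mordukhovich's multiplier rule, in the form [4, Corollary 2.6], states that at a local solution of $\mathcal P$ one of the following holds for some choice of signs.

(A1) There are $v_i\in\partial^\infty f_i(\bar x)$, $0\le i\le N+1$, not all zero, with $\sum_iv_i=0$.

(A2) There are $\mu_0,\dots,\mu_N\ge0$ with sum $1$ such that
$$0\in\sum_{\mu_i>0}\mu_i\partial f_i(\bar x)+\sum_{\mu_i=0}\partial^\infty f_i(\bar x)+N(C,\bar x).$$

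We refine the second alternative.

**Theorem 3.3.** *Let $\bar x$ be a local solution of $\mathcal P$, and suppose that (A1) fails for every choice of signs. Then there are signs, disjoint sets $I,J\subset\{0,\dots,N\}$, numbers $\mu_i>0$ $(i\in I)$ with sum $1$, and vectors*
$$p_i\in\partial f_i(\bar x)\ \ (i\in I),\qquad 0\ne v_j\in\partial^\infty f_j(\bar x)\ \ (j\in J),\qquad v\in N(C,\bar x)$$
*such that $\sum_I\mu_ip_i+\sum_Jv_j+v=0$ and*
$$\sum_{i\in I}\big(1+\operatorname{ord}_{f_i}(p_i)\big)+|J|+\operatorname{ord}_{\delta_C}(v)\le n+1.\tag{8}$$

The corresponding result for sums needs no qualification, provided that the singular relations are counted.

**Theorem 3.4.** *Let $f_1,\dots,f_m$ be any lower semicontinuous functions on $\mathbb R^n$, finite at $\bar x$. Let $\Lambda\subset(\mathbb R^n)^m$ be the linear span of the tuples $(v_i)$ with $v_i\in\partial^\infty f_i(\bar x)$ and $\sum_iv_i=0$. Then every $b\in\sum_i\partial f_i(\bar x)$ can be written as*
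$$b=\sum_{i=1}^mp_i,\qquad p_i\in\partial f_i(\bar x),\qquad\sum_{i=1}^m\operatorname{ord}_{f_i}(p_i)\le n+\dim\Lambda .$$

Both theorems are proved in Section 3.4. Lipschitz functions have no nonzero singular subderivatives and satisfy $\partial(\sum f_i)\subset\sum\partial f_i$ [13, Corollary 10.9]. We therefore obtain:

**Corollary 3.5.** (a) *Suppose the $g_i$ are Lipschitz near a local solution $\bar x$ of $\mathcal P$. Then for some signs, $0\in\sum_{i\in I}\mu_ip_i+N(C,\bar x)$ with $\mu_i>0$, $\sum_I\mu_i=1$ and $p_i\in\partial(\tau_ig_i)(\bar x)$, where at most $n+1-|I|$ of the $p_i$ fail to be limits of gradients of $\tau_ig_i$.*

(b) *If $f_1,\dots,f_m$ are Lipschitz near $\bar x$, every element of $\partial(\sum_if_i)(\bar x)$ is a sum of vectors $p_i\in\partial f_i(\bar x)$, all but at most $n$ of which are limits of gradients.*

Taking indicator functions and $b=0$ in Theorem 3.4 gives a restriction on transversality.

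**Corollary 3.6.** *Let the closed sets $C_1,\dots,C_m\subset\mathbb R^n$ contain $\bar x$. Suppose that $v_i\in N(C_i,\bar x)$ and $\sum_iv_i=0$ imply that all $v_i=0$. Then there are integers $k_i\ge0$ with $\sum_ik_i\le n$ such that $\mathcal H^{n-k_i}(C_i\cap U)>0$ for every neighborhood $U$ of $\bar x$.*

Thus the Hausdorff codimensions add up to at most $n$ even after each is rounded up. For instance, two closed subsets of $\mathbb R^3$ of dimension less than $2$ are never transversal at a common point.

*Remark 3.7.* (a) The Carathéodory and Shapley–Folkman theorems, combined with Clarke's gradient formula [5, Theorem 2.5.1], give the counts in Corollary 3.5. However, they place the exceptional vectors only in the convex hulls of the sets $\partial f_i(\bar x)$. Nor does it suffice to make a convex reduction inside the sets $D_Ff_i(x_i)$. In Example 3.2 no extreme point of $D_Ff(0)$ is a limit of gradients.

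(b) Suppose, in Theorem 3.3, that each $\tau_ig_i$ is Fréchet subdifferentiable only on a null set. Then no $p_i$ has order zero, so at most $(n+1)/2$ positive multipliers are needed.

(c) By Lemma 3.12 below, an element of order $k$ is a limit of subderivatives at points $x$ where $\dim D_Ff(x)\le k$.

**Example 3.8.** (a) Every pattern $\sum_i(1+k_i)=n+1$ can be forced. Let $a_0,\dots,a_n$ be the vertices of a simplex in $\mathbb R^n$ with barycenter $0$, and split them into blocks of sizes $1+k_i$. Let $g_i$ be the maximum of $\langle a_j,\cdot\rangle$ over the $i$th block, with $M=N$ and $C=\mathbb R^n$. The origin is a solution. In the only multiplier relation, every $\mu_i$ is positive and $p_i$ is the barycenter of its block. Subderivatives close to $p_i$ occur only where all forms of that block agree, so $p_i$ has order $k_i$.

(b) The hypothesis on (A1) cannot be dropped, even for continuous data satisfying (A2). In the first problem of Example 2.3, take $2\le r\le n$ and replace $\delta_{\{0\}}(z)$ by $\sqrt{|z|}$. All $r$ multipliers in (A2) are positive, and each element of $\partial g_i(0)$ has order $n+1-r$. The left side of (8) is then $r(n+2-r)>n+1$.

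(c) The bound in Theorem 3.4 is attained at $\bar x=b=0$ by $f_i(x)=|x_i|$, $1\le i\le n$, where $\Lambda=\{0\}$. It is also attained by $m$ copies of $\sqrt{|x|}$, where $\dim\Lambda=(m-1)n$ and every order is $n$.

### 3.3. An Extreme Point Theorem

Call $p$ a *local extreme point* of a closed set $A$ if it is an extreme point of $\operatorname{conv}(A\cap(p+\delta B))$ for some $\delta>0$. For polyhedral convex functions, the order of $p$ is the dimension of the smallest face of $\partial f(\bar x)$ containing $p$. In that case the next result is the theorem of Dubins [9].

**Theorem 3.9.** *For $1\le i\le m$, let $f_i$ be lower semicontinuous on $\mathbb R^{n_i}$ and finite at $\bar x_i$. Let $L$ be an affine subspace of codimension $k$ in $\prod_i\mathbb R^{n_i}$. If $p=(p_i)$ is a local extreme point of $L\cap\prod_i\partial f_i(\bar x_i)$, then*
$$\sum_{i=1}^m\operatorname{ord}_{f_i}(p_i)\le k .$$

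We use the theorem on sums [6, Theorem 3.2], applied to the zero functions on closed sets. In this case it reads as follows.

**Lemma 3.10.** *Let $A_i\subset\mathbb R^{n_i}$ be closed, and let a $C^2$ function $\varphi$ have a local minimum relative to $\prod_iA_i$ at $q=(q_i)$. Put $H=\nabla^2\varphi(q)$. For each $\lambda>0$ there are symmetric matrices $X_i$ such that*
$$\operatorname{diag}(X_1,\dots,X_m)\le H+\lambda H^2$$
*and each $(q_i,X_i)$ is a limit of pairs $(q',X')$, with $q'\in A_i$, for which some vector $\xi$ satisfies*
$$0\le\langle\xi,y\rangle+\tfrac12\langle X'y,y\rangle+o(|y|^2)\qquad(y\to0,\ q'+y\in A_i).\tag{9}$$

*Proof of Theorem 3.9.* Write $A_i=\partial f_i(\bar x_i)$. Let $G$ be the set of tuples in $\prod_iA_i$ whose orders add up to at most $k$. It is a finite union of products of closed sets, and so is closed. Choose $\delta>0$ such that $p$ is extreme in $\operatorname{conv}K$, where
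$$\Delta=(p+\delta B)\cap\prod_iA_i,\qquad K=\Delta\cap L .$$

Let $K_0$ consist of the points of $K$ that are farthest from some point of the ambient space. For any vector $\xi$ and $t>0$, a point farthest from $-t\xi$ maximizes $\langle\xi,q\rangle+|q|^2/(2t)$ over $K$. Letting $t\to\infty$ shows that $K_0$ and $K$ have the same support function. Hence $\operatorname{conv}(\operatorname{cl}K_0)=\operatorname{conv}K$, and $p\in\operatorname{cl}K_0$. It therefore suffices to prove that $q\in G$ whenever $q\in K_0$ and $|q-p|<\delta$.

If $q$ is farthest from $a_0$, the parallelogram law shows that it is the unique point of $K$ farthest from $a=2a_0-q$. Let $q^t$ minimize
$$\varphi_t(z)=t\operatorname{dist}(z,L)^2-|z-a|^2$$
over $\Delta$. As $t\to\infty$, every cluster point of $q^t$ lies in $K$ and is at least as far from $a$ as $q$ is. Thus $q^t\to q$. For large $t$, the point $q^t$ is then a local minimizer of $\varphi_t$ on $\prod_iA_i$.

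Apply Lemma 3.10 at $q^t$ with $\lambda=1/4$. On the subspace $L_0$ parallel to $L$ we have $Hh=-2h$, so
$$\langle\operatorname{diag}(X_i)h,h\rangle\le-|h|^2\qquad(h\in L_0).$$
Let $k_i$ be the number of nonnegative eigenvalues of $X_i$. The block matrix is positive semidefinite on a subspace of dimension $\sum_ik_i$, and this subspace meets $L_0$ only at $0$. Hence $\sum_ik_i\le k$.

Each $X_i$ is negative definite on a subspace $Y_i$ of codimension $k_i$, and so is every $X'$ close to $X_i$. For such a pair $(q',X')$, inequality (9) gives $c|y|^2\le\langle\xi,y\rangle$ for some $c>0$ and all small $y\in Y_i$ with $q'+y\in A_i$. Thus $q'$ is $Y_i$-exposed, and it has order at most $k_i$ by (7). The same bound holds for the limit $q_i^t$. Therefore $q^t\in G$, and finally $q\in G$. $\square$

For lower semicontinuous semialgebraic functions, the graph of $\partial f$ has local dimension $n$ everywhere [8]. Theorem 3.9 gives a related lower bound with no structural assumption. A subderivative that is attained only on a thin set must lie in a correspondingly thick part of $\partial f(\bar x)$.

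**Corollary 3.11.** *Let $f$ be lower semicontinuous on $\mathbb R^n$ and let $p\in\partial f(\bar x)$ have order $k$. Then $\mathcal H^k(\partial f(\bar x)\cap(p+\delta B))>0$ for every $\delta>0$.*

*Proof.* We may assume that $k\ge1$ and $p=0$. Suppose that $A=\partial f(\bar x)\cap\delta B$ is $\mathcal H^k$-null. Let $\gamma$ be the dimension of the Grassmannian of subspaces $Y$ of codimension $k-1$. The pairs $(a,Y)$ with $0\ne a\in Y$ form a smooth bundle over $\mathbb R^n\setminus\{0\}$ with fibers of dimension $\gamma-k+1$. The part of this bundle over $A$ is therefore $\mathcal H^{\gamma+1}$-null.

By Eilenberg's inequality [11, 2.10.25], almost every fiber of a Lipschitz map from an $\mathcal H^{\gamma+1}$-null set to a $\gamma$-dimensional manifold is $\mathcal H^1$-null. Hence $\mathcal H^1(A\cap Y)=0$ for some $Y$.

There are then arbitrarily small $\rho>0$ for which the sphere of radius $\rho$ misses $A\cap Y$. For such $\rho<\delta$, an extreme point of $\operatorname{conv}(A\cap Y\cap\rho B)$ is a local extreme point of $\partial f(\bar x)\cap Y$. By Theorem 3.9 it has order at most $k-1$. Letting $\rho\to0$ gives $\operatorname{ord}_f(0)\le k-1$, a contradiction. $\square$

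### 3.4. Proofs of Theorems 3.3 and 3.4

The next lemma is of a standard kind; compare [1, 3] and the discussion of singular sets in [7]. We include the short argument.

**Lemma 3.12.** *Let $f$ be lower semicontinuous on $\mathbb R^n$.*

(a) *The set $\{x:D_Ff(x)\ne\emptyset\}$ is covered by countably many sets on each of which $f$ is Lipschitz.*

(b) *For $0\le k<n$, the set $\{x:\dim D_Ff(x)>k\}$ is $\mathcal H^{n-k}$-null.*

*Proof.* Given a finite nonempty set $\Gamma$ of rational vectors, a rational $\eta>0$ and an integer $l\ge1$, let $G$ consist of the points $x$ where $f$ is finite and
$$f(x+h)\ge f(x)+\langle q,h\rangle-\eta|h|\qquad(q\in\Gamma,\ |h|<1/l).$$
Cut $G$ into countably many pieces of diameter less than $1/l$. For $x$ and $x+h$ in the same piece,
$$|f(x+h)-f(x)-\langle q,h\rangle|\le\eta|h|\qquad(q\in\Gamma).\tag{10}$$
Every point of subdifferentiability lies in some $G$, which proves (a).

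Suppose that $\dim D_Ff(x)>k$. By approximating $k+2$ affinely independent subderivatives, we can place $x$ in a set $G$ for which $\Gamma=\{q_0,\dots,q_{k+1}\}$ is affinely independent and
$$\max_j|\langle q_j-q_0,h\rangle|\ge4\eta|Ph|\qquad(h\in\mathbb R^n).$$
Here $P$ is the orthogonal projection onto the span of the $q_j-q_0$. By (10), $|Ph|\le|h|/2$ for differences $h$ within a piece. So each piece is a Lipschitz graph over a subset of $\ker P$, which has dimension $n-k-1$. This proves (b). $\square$

*Proof of Theorem 3.4.* Fix one decomposition $p^0=(p_i^0)$ of $b$, and put
$$L=\Big\{p:\sum_ip_i=b,\ p-p^0\perp\Lambda\Big\}.$$
Its codimension is at most $n+\dim\Lambda$. The set $K=L\cap\prod_i\partial f_i(\bar x)$ is closed and nonempty. If it were unbounded, normalization would give a unit vector $(v_i)\perp\Lambda$ with $v_i\in\partial^\infty f_i(\bar x)$ and $\sum_iv_i=0$. Such a vector belongs to $\Lambda$, which is impossible. Thus $K$ is compact, and we apply Theorem 3.9 to an extreme point of its convex hull. $\square$

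*Proof of Theorem 3.3.* Fix signs for which (A2) holds. For $i\le N$, let $K_i=N(\operatorname{epi}f_i,(\bar x,f_i(\bar x)))\subset\mathbb R^{n+1}$. By [13, Theorem 8.9], $K_i$ consists of the vectors $\mu(p,-1)$ with $\mu>0$ and $p\in\partial f_i(\bar x)$, together with the vectors $(v,0)$ with $v\in\partial^\infty f_i(\bar x)$. The same theorem identifies the Fréchet normals $(p,-1)$ to the epigraph at $(x,f_i(x))$ with the elements $p\in D_Ff_i(x)$.

Consider the tuples
$$\big((v_0,-\mu_0),\dots,(v_N,-\mu_N),v\big)\in\prod_{i=0}^NK_i\times N(C,\bar x)$$
that satisfy the $n+1$ linear equations $\sum_iv_i+v=0$ and $\sum_i\mu_i=1$. They form a closed set, which is nonempty by (A2). It is bounded, since the $\mu_i$ lie in $[0,1]$ and normalizing an unbounded sequence would give (A1).

Take an extreme point of its convex hull. Let $w_i$ be the order of $(v_i,-\mu_i)$ for the indicator function of $\operatorname{epi}f_i$. Theorem 3.9 gives
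$$\sum_{i=0}^Nw_i+\operatorname{ord}_{\delta_C}(v)\le n+1.\tag{11}$$
Put $I=\{i:\mu_i>0\}$, $p_i=v_i/\mu_i$ for $i\in I$, and $J=\{j:\mu_j=0,\ v_j\ne0\}$.

By Lemma 3.12(b), the points of a closed set that have a nonzero Fréchet normal form a Lebesgue null set. Hence $w_i\ge1$ for $i\in I\cup J$.

Now let $i\in I$. Consider the points $(x,t)$ of the epigraph close to $(\bar x,f_i(\bar x))$ that have a Fréchet normal $(v',-\mu')$ close to $(v_i,-\mu_i)$. However small the tolerances, they form a set of positive $\mathcal H^{n+1-w_i}$ measure. Since $\mu'>0$, we have $t=f_i(x)$, and $v'/\mu'$ is an element of $D_Ff_i(x)$ close to $p_i$. By Lemma 3.12(a), the projection of this set to $\mathbb R^n$ also has positive $\mathcal H^{n+1-w_i}$ measure. Therefore $1+\operatorname{ord}_{f_i}(p_i)\le w_i$. Substituting these bounds in (11) gives (8). $\square$

## REFERENCES

1. G. Alberti, L. Ambrosio and P. Cannarsa, On the singularities of convex functions, *Manuscripta Math.* **76** (1992), 421–435.
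2. Z. Artstein, Discrete and continuous bang-bang and facial spaces or: look for the extreme points, *SIAM Rev.* **22** (1980), 172–185.
3. J. Benoist, The size of the Dini subdifferential, *Proc. Amer. Math. Soc.* **129** (2001), 525–530.
4. J. M. Borwein, J. S. Treiman and Q. J. Zhu, Necessary conditions for constrained optimization problems with semicontinuous and continuous data, *Trans. Amer. Math. Soc.* **350** (1998), 2409–2429.
5. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
6. M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc.* **27** (1992), 1–67.
7. P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.
8. D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, The dimension of semialgebraic subdifferential graphs, *Nonlinear Anal.* **75** (2012), 1231–1245.
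9. L. E. Dubins, On extreme points of convex sets, *J. Math. Anal. Appl.* **5** (1962), 237–244.
10. M. Fabian, A. Y. Kruger and P. Mehlitz, Fuzzy multiplier, sum and intersection rules in non-Lipschitzian settings: decoupling approach revisited, *J. Math. Anal. Appl.* **532** (2024), 127985.
11. H. Federer, *Geometric Measure Theory*, Springer, New York, 1969.
12. R. Henrion, Topological properties of the approximate subdifferential, *J. Math. Anal. Appl.* **207** (1997), 345–360.
13. R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.
14. H. V. Ngai and M. Théra, A fuzzy necessary optimality condition for non-Lipschitz optimization in Asplund spaces, *SIAM J. Optim.* **12** (2002), 656–668.
15. T. T. A. Nghia, A nondegenerate fuzzy optimality condition for constrained optimization problems without qualification conditions, *Nonlinear Anal.* **75** (2012), 6379–6390.
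16. Z. Słodkowski, Local maximum property and $q$-plurisubharmonic functions in uniform algebras, *J. Math. Anal. Appl.* **115** (1986), 105–130.
17. R. M. Starr, Quasi-equilibria in markets with non-convex preferences, *Econometrica* **37** (1969), 25–38.
18. Q. J. Zhu, Necessary conditions for constrained optimization problems in smooth Banach spaces and applications, *SIAM J. Optim.* **12** (2002), 1032–1047.
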